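# Noise Covariates as Coin Flips: A Critical ABC Tolerance for Variable Selection with Bayesian Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Bayesian forests are a standard tool for non-parametric variable selection, and Approximate Bayesian Computation (ABC) has been proposed as a way to approximate their posterior. We show that, under the priors used in practice, the exact posterior can be the wrong target. Take a correctly specified model with independent covariates, a linear regression function and $p=n^A$ for a large constant $A$. Under both the beta-binomial spike-and-forest prior and the Dirichlet (DART) prior, the posterior splits on at least of order $\sqrt{n/\log n}$ pure noise variables. The forest uses them as coin flips in order to imitate an additional tree. We then show that a sufficiently coarse ABC posterior does not have this defect. Under the spike-and-forest prior it recovers the active set of every continuous regression function, with no smoothness or self-similarity condition, when inactive covariates are independent of active ones. Finally, we locate the transition. Up to powers of $\log n$, the critical likelihood power is $1/\log p$. Above it, selection fails for a generic continuous function, whatever the exponent in the complexity prior.

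**Keywords:** Approximate Bayesian Computation, BART, Inconsistency, Spike-and-Slab, Tempering, Variable Selection

## 1. Perspectives on Selection with Default Forest Priors

Bayesian additive regression trees (Chipman et al., 2010) are adapted to variable selection in two main ways. One restricts the splits to a random subset of covariates (Ročková and van der Pas, 2020; Liu, Ročková and Wang, 2021). The other, DART, places a sparse Dirichlet prior on the splitting probabilities (Linero, 2018). In their default forms, both charge about $\log p$ for each new variable, which is the usual correction for multiplicity (Scott and Berger, 2010).

Liu, Ročková and Wang (2021), further referred to as LRW, proved the first selection consistency theorems for Bayesian forests. These theorems use specially designed, $n$-dependent prior weights. For unknown smoothness they also assume that $f_0$ cannot be approximated well with fewer leaves than its Hölder exponent suggests. The ABC theory of LRW takes the noise variance to be $1/n$. Their computations, in contrast, combine a beta-binomial prior on subsets with the ordinary BART prior at a fixed noise level. Whether that combination is consistent, with or without ABC, was left unresolved.

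Other theory for forests mainly concerns estimation (Linero and Yang, 2018; Ročková and Saha, 2019; Jeong and Ročková, 2023; Heo and Jeong, 2026). The rates known for Dirichlet$(a/p^\xi)$ priors require $\xi>1$. This is viewed as a technicality, and $\xi=1$ is used in practice. For Gaussian processes, Jiang and Tokdar (2021) prove selection consistency by showing that overfitted models contract polynomially more slowly, which requires $f_0$ to have limited smoothness; see also Yang and Pati (2017). A forest can simply ignore a superfluous variable, so this argument does not transfer.

We settle the question for the default prior with three results.

1. The exact posterior is inconsistent, with polynomially many false positives, already for a linear $f_0$ and polynomial $p$ (Theorem 4.1).
2. The ABC posterior, which raises the likelihood to a power $\eta$, is consistent for every continuous $f_0$ when $\eta\log(np)\log^3n\to0$ (Theorem 4.2).
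3. It is inconsistent for generic continuous $f_0$ when $\eta\log p$ exceeds a power of $\log n$, for every $\xi\geq1$ (Theorem 4.3).

Tempering is known to repair posteriors that track the data too closely (Barron et al., 1999; Walker and Hjort, 2001), and posteriors in misspecified non-convex models (Grünwald and van Ommen, 2017). Non-convexity drives our examples too, but here the model is correct and the prior is a standard one. Beta-binomial priors have also been criticized for penalizing too little (Womack and Taylor-Rodriguez, 2026). Theorem 4.3 shows that, for forests, no fixed multiple of the $\log p$ penalty is enough.

Section 2 describes the priors and Section 3 the ABC posterior. Section 4 states the results and Section 5 discusses them. All proofs are in the Supplemental Materials.

### 1.1 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product under the covariate distribution. The constants $c,C>0$ may change from line to line and never depend on $n$, $p$ or $\eta$. Limits are taken as $n\to\infty$ with $p=p_n$ and $\eta=\eta_n$. We abbreviate "with probability tending to one" as w.h.p.

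## 2. Sparse Bayesian Forests

The data $\mathcal D_n$ are $n$ independent and identically distributed pairs with $X_i\in[0,1]^p$ and
$$Y_i=f_0(X_i)+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,1)\text{ independent of }X_i .$$
The function $f_0$ depends only on the coordinates in $\mathcal S_0=\{1,\dots,q\}$, where $q$ is fixed. We write $x=(u,z)$ and $X=(U,Z)$ for the active and inactive coordinates.

A forest $f$ is a sum of $T$ trees with rules $\{x_j\le c\}$, where $T\ge1$ is fixed. It has $K(f)$ leaves in total, and $V(f)$ is the set of variables on which it splits. We call $f$ a *signal forest* if $V(f)\subseteq\mathcal S_0$.

### 2.1 Prior Specification

The trees follow the branching process of Chipman et al. (1998, 2010). A node at depth $d$ splits with probability $\omega_d=\omega_0(1+d)^{-\beta}$, where $0<\omega_0<1$ and $\beta>0$. The cut is uniform on the relevant side of the node's cell.

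Leaf values are independent, with a bounded density that has at most Gaussian tails and is bounded away from zero on an interval $[-R,R]$. This includes the usual Gaussian prior. We call the leaves *truncated* if the density vanishes outside $[-R,R]$.

Splitting variables are chosen in one of two ways, each with an exponent $\xi\ge1$.

* **Spike-and-forest.** Draw a non-empty set $\mathcal S$ from $\pi(\mathcal S)\propto p^{-(\xi-1)|\mathcal S|}\binom p{|\mathcal S|}^{-1}$, and draw each splitting variable uniformly from $\mathcal S$. We write $\Pi_{\mathcal S}$ for the prior given $\mathcal S$.
* **DART.** Draw splitting probabilities from Dirichlet$(a/p^\xi,\dots,a/p^\xi)$ with fixed $a>0$.

The default is $\xi=1$. The first prior is then the beta-binomial $\mathcal B(1,1)$ prior of LRW's simulations, without the empty model.

## 3. ABC as Tempering

Consider the summary-free ABC scheme of LRW (their Section 3.1), with a Gaussian acceptance kernel of bandwidth $h$. Draw $f$ from the prior $\Pi$, simulate $Y_i^\star=f(X_i)+\varepsilon_i^\star$, and accept with probability $\exp\{-\sum_i(Y_i^\star-Y_i)^2/(2h^2)\}$. Integrating out $\varepsilon^\star$ shows that accepted draws follow
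$$\Pi_\eta(\mathrm df\mid\mathcal D_n)\propto\mathcal L(f)^\eta\,\Pi(\mathrm df),\qquad \eta=\frac1{1+h^2},$$
where
$$\mathcal L(f)=\exp\Big\{-\tfrac12\sum_{i=1}^n\big[(Y_i-f(X_i))^2-\varepsilon_i^2\big]\Big\}$$
is the likelihood ratio of $f$ to $f_0$. This identity is an instance of Wilkinson (2013); see also Miller and Dunson (2019). The exact posterior is $\Pi_1$. One can also target $\Pi_\eta$ by MCMC, with the error variance fixed at $1+h^2$.

## 4. Variable Selection Consistency and Its Failure

### 4.1 The Case of the Exact Posterior

We begin with the mechanism. A single tree needs about $k^2$ leaves to approximate $x_1+x_2$ to accuracy $1/k$. Suppose the tree could toss a coin for each observation, predicting $2x_1$ on heads and $2x_2$ on tails. It would then have the right mean with only $2k$ leaves, at the price of extra variance. If this is done locally, in small cells, the extra variance is hard to detect.

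A split on a noise covariate supplies one sequence of tosses. With many covariates to choose from, the prior average over them reproduces the average over all sequences. The multiplicity penalty $1/p$ is exactly the weight in this average, so it does not discourage such splits.

**Theorem 4.1.** *Let $X$ be uniform on $[0,1]^p$, and let $f_0(x)=\lambda(x_1+\dots+x_{T+1})$ with $0<\lambda\le R/(T+1)$. Take either prior of Section 2.1 with $\xi=1$. There are constants $A,c>0$ such that, if $p\ge n^A$ and $\log p\le n^{1/4}$, then*
$$\Pi_1\left[\,|V(f)|\ge c\,\frac{n^{1/2}(\log n)^{1/3}}{(\log p)^{5/6}}\ \text{ and }\ \|f-f_0\|^2\ge c\sqrt{\frac{\log n}{n}}\Big(\frac{\log p}{\log n}\Big)^{1/6}\ \middle|\ \mathcal D_n\right]\to1$$
*in probability.*

*Proof.* Section S.2.

**Remark 4.1.** For $p=n^A$, a typical posterior draw uses at least $c\sqrt{n/\log n}$ noise variables. Estimation suffers as well. For $T=1$, the function $f_0$ is Lipschitz in two unknown coordinates, and the minimax squared risk over that class is of order $n^{-1/2}+(\log p)/n$ (Yang and Tokdar, 2015). When $\log p=n^\gamma$, the posterior misses this rate by a factor of at least $n^{\gamma/6}$. Rate optimality therefore does fail at $\xi=1$.

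### 4.2 The Case of Large Tolerance

We now allow dependence within the active block and within the inactive block. We call the design *separated* if all marginals are uniform, $U$ has a fixed positive density, and $U$ is independent of $Z$.

**Theorem 4.2.** *Let the design be separated. Let $f_0$ be any continuous function on $[0,1]^q$ that depends on each of its coordinates and has $\|f_0\|_\infty\le R$. Take the spike-and-forest prior with truncated leaves and any $\xi\ge1$. If*
$$\eta\,\log(np)\,\log^3n\to0\qquad\text{and}\qquad \eta n/\log(np)\to\infty,$$
*then $\Pi_\eta[\mathcal S=\mathcal S_0\mid\mathcal D_n]\to1$ in probability.*

*If $f_0$ is also $\alpha$-Hölder for some $\alpha\in(0,1]$, then $\Pi_\eta$ concentrates on*
$$\|f-f_0\|^2\le C\Big(\frac{\log n}{\eta n}\Big)^{2\alpha/(2\alpha+q)}+C\,\frac{\log (np)}{\eta n}.$$

*Proof.* Section S.3.

**Remark 4.2.** For polynomial $p$, the bandwidth $h=\log^3n$ works for every such $f_0$, and the estimation rate is minimax up to logarithms. This covers the example of Theorem 4.1. With the same data and the same truncated prior, the exact posterior makes polynomially many false discoveries and the ABC posterior makes none.

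**Remark 4.3.** Overfitted models are removed by dilution. Adding a variable to $\mathcal S_0$ multiplies the prior probability of every useful split by $q/(q+1)$, and the number of useful splits diverges. The difficulty is to show that noise splits cannot win back even a small constant per leaf.

### 4.3 The Case of Small Tolerance

One might hope that a fixed power $\eta<1$, or a larger exponent $\xi$, would suffice. Let $\mathcal C_q$ be the set of continuous functions on $[0,1]^q$ bounded by $R$, with the supremum metric. A subset is *residual* if it contains a countable intersection of dense open sets.

**Theorem 4.3.** *Let $X$ be uniform on $[0,1]^p$ and let $q\ge T+1$. Take either prior of Section 2.1 with truncated leaves and any $\xi\ge1$. Suppose that $\eta\le1$, $\log p\le n^{1/4}$ and*
$$\eta\log p\ge(\log n)^{14q}.$$
*Then, for every $f_0$ in a residual subset of $\mathcal C_q$,*
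$$\liminf_{n\to\infty}\ \mathbb E\,\Pi_\eta[V(f)\subseteq\mathcal S_0\mid\mathcal D_n]=0 .$$

*Proof.* Section S.4.

The functions that depend on all $q$ coordinates form a dense open set, so Theorems 4.2 and 4.3 concern the same class. Together they place the critical power at $\eta=1/\log p$, or $h=\sqrt{\log p}$, up to powers of $\log n$.

For example, let $\log p=n^\gamma$ with $0<\gamma\le1/4$, and let $\eta=n^{-\nu}$. The spike-and-forest posterior is consistent for every continuous $f_0$ when $\gamma<\nu<1-\gamma$. It is generically inconsistent when $0\le\nu<\gamma$ and $q>T$.

## 5. Discussion

ABC tolerance is usually treated as an error to be made as small as possible. For variable selection with a fixed number of trees, a large enough tolerance is what makes the procedure consistent for all continuous regression functions.

Our results have limits. They are asymptotic, and they take $T$ fixed and the noise variance known. They describe the ABC target distribution, not the cost of sampling from it, and they do not cover the data-splitting sampler of LRW. Theorems 4.1 and 4.3 concern the posterior distribution of the selected set. They do not decide whether the median probability model fails, because false positives may differ from draw to draw. It also remains open to find the exact logarithmic factors at the transition, and to extend Theorem 4.2 to DART or to dependence between $U$ and $Z$.

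---

# Supplemental Materials

## S.1 Preliminaries

**Tree size.** For every $t>0$,
$$\int e^{tK(f)}\,\Pi(\mathrm df)\le C_t<\infty. \tag{1}$$
To see this, choose $d_0$ with $\omega_{d_0}\le e^{-t}/4$. Since $e^t+\omega_{d_0}(2e^t)^2\le2e^t$, induction on a truncation depth bounds the exponential moment of a subtree rooted at depth $d_0$ by $2e^t$. Only finitely many nodes lie above that depth. The same bound holds under each $\Pi_{\mathcal S}$.

**Prior mass.** Let $f$ have $K\le n$ leaves, cuts interior to their cells, and values in $[-R,R]$. Let $\mathcal B(f)$ be the set of forests with the same shape and variables whose cuts and values are within $n^{-3}$ of those of $f$. Then
$$\Pi[\mathcal B(f)]\ge p^{-\xi|V(f)|-1}n^{-C_0K},\qquad\text{and}\qquad \Pi_{\mathcal S_0}[\mathcal B(f)]\ge n^{-C_0K}\ \text{ if }V(f)\subseteq\mathcal S_0. \tag{2}$$
Indeed, the shape and the leaf values have probability at least $n^{-CK}$. The relative positions of the cuts within their cells are independent uniforms. Matching these to within $n^{-4}$ matches the cuts to within $n^{-3}$, because errors at most add along a path. Finally, a given assignment of $r$ distinct variables to the splits has probability at least $p^{-\xi r-1}r^{-K}$ under the spike-and-forest prior, at least $(a/p^\xi)^r(a+K)^{-K}$ under DART, and at least $q^{-K}$ under $\Pi_{\mathcal S_0}$.

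If no observation has a coordinate within $n^{-3}$ of a cut of $f$ in that coordinate, then $\log\mathcal L$ varies over $\mathcal B(f)$ by at most $Cn^{-3}\sum_i(1+|\varepsilon_i|)$. This is at most $1$ w.h.p.

**A testing bound.** A *partial forest* may have some leaves marked blank. It equals $f_0$ at points that fall in a blank leaf of some tree, and it equals the usual sum elsewhere. Put $d^2(f)=\mathbb E[1-e^{-(f-f_0)^2(X)/8}]$. The next lemma is a bracketing bound in the style of Wong and Shen (1995).

**Lemma S.1.** *Let $\mathcal A$ be a set of partial forests with at most $J\le n$ leaves, at most $r$ variables, values in $[-n,n]$, and $d^2(f)\ge\kappa$. If $CJ\log n+r\log p\le n\kappa/4$, then $\sup_{\mathcal A}\mathcal L\le e^{-n\kappa}$ w.h.p.*

*Proof.* Group together the members of $\mathcal A$ that share their shape, blanks and variables, and whose cuts and values lie in the same grid intervals of length $n^{-2}$. There are at most $p^rn^{CJ}$ groups. Within a group, all functions agree to within $Tn^{-2}$ outside a fixed set of probability at most $1/n$.

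One observation contributes $e^{\varepsilon^2/4}e^{-(Y-f(X))^2/4}$ to $\mathcal L(f)^{1/2}$, and this has mean $1-d^2(f)$. The first factor has mean $\sqrt2$. The second is at most one and is 1-Lipschitz in $f(X)$. The supremum of the contribution over a group therefore has mean at most $1-\kappa+C/n$. Hence $\mathbb E\sup_{\mathcal A}\mathcal L^{1/2}\le e^{-3n\kappa/4}$, and Markov's inequality finishes the proof. ∎

## S.2 Proof of Theorem 4.1

Here $q=T+1$. Put
$$F=n^{1/2}(\log n)^{2/3}(\log p)^{-1/6},$$
and note that $\log p=o(F)$. We take $A\ge4$. No constant below depends on $A$.

### S.2.1 Lower Bound on the Evidence

We show that
$$\int\mathcal L\,\mathrm d\Pi\ge e^{-C_1F}\quad\text{w.h.p.} \tag{3}$$
Let $m=\lceil(4\lambda^2n/\log p)^{1/4}\rceil$ and $k=m\lceil(\log p/\log n)^{1/3}\rceil$. Then $km\log n$, $n/k^2$ and $n/m^4$ are all at most $CF$.

Let $[t]$ be the midpoint of the interval containing $t$ in the grid of mesh $1/k$, and let $g(x)=\lambda\sum_{j\le q}[x_j]$. Divide the $(x_1,x_2)$-square into $m^2$ equal squares. On the square with centre $(c_1,c_2)$ define
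$$\Delta(x)=\lambda\{([x_1]-c_1)-([x_2]-c_2)\},\qquad|\Delta|\le\lambda/m .$$
On this square, $\lambda([x_1]+[x_2])+\Delta$ depends only on $x_1$, and $\lambda([x_1]+[x_2])-\Delta$ depends only on $x_2$. Each takes $k/m$ values, all in $[0,2\lambda]$.

Give each square $Q$ its own pool of $P=\lfloor(p-q)/m^2\rfloor\ge p/n$ noise variables. For a choice $\mathbf j=(j_Q)$ of one variable from each pool, define a forest $f_{\mathbf j}$ as follows. The first tree cuts out the squares, splits $Q$ at $x_{j_Q}=1/2$, and uses one of the two functions above on each side. Tree $t\ge2$ equals $\lambda[x_{t+1}]$. Then $K(f_{\mathbf j})\le Ckm$, and $f_{\mathbf j}=g+\operatorname{sign}(x_{j_Q}-1/2)\,\Delta$ on $Q$.

Write $\sigma_{ij}=\operatorname{sign}(X_{ij}-1/2)$, $\tilde\varepsilon_i=Y_i-g(X_i)$ and $\Delta_i=\Delta(X_i)$. Since $e^{\sigma t}=(1+\sigma\tanh t)\cosh t$ for $\sigma=\pm1$,
$$\mathcal L(f_{\mathbf j})=\mathcal L_*\prod_QD_{Q,j_Q},\qquad D_{Q,j}=\prod_{i:X_i\in Q}\{1+\sigma_{ij}\tanh(\Delta_i\tilde\varepsilon_i)\},$$
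where $\mathcal L_*=\mathcal L(g)\prod_ie^{-\Delta_i^2/2}\cosh(\Delta_i\tilde\varepsilon_i)$.

From $\log\cosh t\ge t^2/2-t^4/12$ we get
$$\log\mathcal L_*\ge\sum_i\Big\{\tfrac12(\varepsilon_i^2-\tilde\varepsilon_i^2)+\tfrac12\Delta_i^2(\tilde\varepsilon_i^2-1)-\tfrac1{12}\Delta_i^4\tilde\varepsilon_i^4\Big\}.$$
Because $|\tilde\varepsilon_i-\varepsilon_i|\le C/k$, each summand has mean and variance $O(k^{-2}+m^{-4})$. By Chebyshev's inequality, $\mathcal L_*\ge e^{-CF}$ w.h.p.

The remaining step is a second-moment form of soft covering (Wyner, 1975). Let $D'_{Q,j}=D_{Q,j}$ if no $X_{ij}$ is within $n^{-3}$ of $1/2$, and let $D'_{Q,j}=0$ otherwise. Given $(U_i,Y_i)_{i\le n}$, these variables are independent across $j$. Their means are at least $1-2n^{-2}$, and their second moments are at most $\prod_{X_i\in Q}(1+\Delta_i^2\tilde\varepsilon_i^2)$. This product has expectation at most $(1+2\lambda^2m^{-4})^n\le\sqrt p$.

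By Chebyshev's inequality, the probability that the average of $D'_{Q,j}$ over some pool is below $1/2$ is at most $5m^2\sqrt p/P\to0$. Also, w.h.p. no active coordinate of an observation is within $n^{-3}$ of a multiple of $1/k$. The sets $\mathcal B(f_{\mathbf j})$ are disjoint, so (2) with $\xi=1$ gives
$$\int\mathcal L\,\mathrm d\Pi\ge p^{-m^2-q-1}\,n^{-Ckm}\,e^{-CF}\,(P/2)^{m^2}\ge e^{-C_1F}.$$

### S.2.2 Approximation Gap

**Lemma S.2.** *Every forest $f$ with $K$ leaves satisfies $\mathbb P(|f-f_0|(X)\ge cK^{-1/2})\ge1/4$.*

*Proof.* With probability at least $1/2$, all $T$ leaves containing $X$ have volume at least $1/(2K)$. Such a leaf has at most one side shorter than $l=(2K)^{-1/2}$. Since $q=T+1$, there is then an active direction in which all $T$ leaves have side at least $l$.

Let $\theta=1/(16Tq)$. Except with probability $1/8$, in each of its leaves and each active direction, $X$ is at least a fraction $\theta$ of the side length away from both faces. So with probability at least $3/8$, the intersection of the $T$ leaves containing $X$ is a box with an active side of length at least $2\theta l$. On such a box $f$ is constant, and $|f-f_0|\ge\lambda\theta l/4$ on at least three quarters of it. ∎

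### S.2.3 Pruning

The prior charges much less than $\log n$ per leaf, so it is not enough to count leaves. We count only those that fit $f_0$.

Let $\zeta=n^{-1/10}$. Call a leaf *fitted* if $|f-f_0|\le\zeta$ on at least half of its volume. Call a split *thin* if its relative position is within $\sqrt\zeta$ of $0$ or $1$.

Condition on everything except the leaf values of one tree. Its leaves are then fitted independently, each with probability at most $C\zeta$ by Markov's inequality. Given the shape, splits are thin independently with probability $2\sqrt\zeta$. By (1) and $\binom KJ\le2^K$, the prior probability that some tree has more than $J$ fitted leaves or more than $J$ thin splits is at most $C(C\sqrt\zeta)^J$.

Take $J=\lceil C_2F/\log n\rceil$. Let $\mathcal F$ be the set of forests with $K(f)\le C_2F$, values in $[-n,n]$, and at most $J$ fitted leaves and $J$ thin splits in each tree. For large $C_2$ we have $\Pi(\mathcal F^c)\le e^{-2C_1F}$. Since $\mathbb E\mathcal L(f)=1$, (3) gives $\Pi_1(\mathcal F^c\mid\mathcal D_n)\to0$, as in Lemma 1 of Ghosal and van der Vaart (2007). Note that
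$$J\log n\asymp F,\qquad n/J\asymp F\,(\log p/\log n)^{1/3},\qquad n/J\le n^{0.6}. \tag{4}$$

Let $\mathcal F_1$ consist of the $f\in\mathcal F$ with $\mathbb P(|f-f_0|>\zeta)>\zeta$, and let $\mathcal F_2=\mathcal F\setminus\mathcal F_1$. On $\mathcal F_1$, both $d^2(f)$ and $\|f-f_0\|^2$ are at least $cn^{-0.3}\ge c/J$.

Let $f\in\mathcal F_2$. The unfitted leaves of each tree have total volume at most $2\zeta$. Call a node *void* if it is an unfitted leaf, or if its split is not thin and one of its two subtrees has no fitted leaf. Unfitted leaves fill at least a fraction $\sqrt\zeta$ of a void node. The topmost void nodes of a tree are disjoint, so their total volume is at most $2\sqrt\zeta$.

Replace these nodes by blank leaves, and call the resulting partial forest $\tilde f$. Every remaining split is either thin or had fitted leaves on both sides. Hence $\tilde f$ has at most $3TJ$ leaves. It agrees with $f$ off the blank region, which has volume at most $2T\sqrt\zeta$. Applying Lemma S.2 with the blanks filled by zeros gives
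$$d^2(\tilde f)\ge c_1/J,\qquad\|f-f_0\|^2\ge c_1/J .$$
The lower bound on $\|f-f_0\|^2$ in the theorem follows.

### S.2.4 Counting False Positives

Let $r=\lfloor c_1n/(8J\log p)\rfloor$ and $\mathcal V=\{f:|V(f)|\le r\}$. By (4) and Lemma S.1, w.h.p. $\mathcal L\le\exp(-cn^{0.7})$ on $\mathcal F_1\cap\mathcal V$. This is negligible compared with (3).

For $f\in\mathcal F_2\cap\mathcal V$, write $\mathcal L(f)=\mathcal L(\tilde f)\mathcal L(\hat f)$, where $\hat f$ equals $f$ on the blank region and $f_0$ elsewhere. By (4), for large $A$ Lemma S.1 applies to the partial forests $\tilde f$ with $\kappa=c_1/J$, and $c_1n/J\ge2C_1F$. The function $\hat f$ does not depend on the data, so $\mathbb E\mathcal L(\hat f)=1$. Therefore
$$\int_{\mathcal F_2\cap\mathcal V}\mathcal L\,\mathrm d\Pi\le e^{-2C_1F}\,O_P(1).$$
With (3), this gives $\Pi_1(\mathcal V\mid\mathcal D_n)\to0$. Finally, $r\asymp n^{1/2}(\log n)^{1/3}(\log p)^{-5/6}$. ∎

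## S.3 Proof of Theorem 4.2

From now on all leaf values lie in $[-R,R]$. Forests are allowed to have empty leaves. Put $N=\eta n$, $\Lambda=\log(np)$ and $L=(C_0+1)\log n$, and define
$$H(f)=-\eta\log\mathcal L(f),\qquad E(f)=\mathbb EH(f)=\tfrac N2\|f-f_0\|^2,\qquad G=H-E .$$
We measure forests against the best penalized signal forest:
$$\Phi=\inf_{V(g)\subseteq\mathcal S_0}\{E(g)+LK(g)\},\qquad e(f)=E(f)-\Phi,\qquad s(f)=K(f)+e(f)_+/L .$$

The *slice* $f_z$ is the signal forest obtained by replacing each noise split with the subtree that $z$ enters. By the definition of $\Phi$ and the independence of $U$ and $Z$,
$$e(g)\ge-LK(g)\ \text{ for signal forests }g,\qquad e(f)=\mathbb E_Z\,e(f_Z). \tag{5}$$
Sections S.3.1 and S.3.2 use no property of $f_0(u)$ other than $\|f_0\|_\infty\le R$, and they hold uniformly over such functions.

### S.3.1 Approximate Convexity

The average of two forests with $s$ leaves can require about $s^2$ leaves. We show that far fewer are needed if the two forests share a short description.

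Fix an integer $w\ge1$. In each tree, list the leaves from left to right and sample every $w$-th one. *Mark* the nodes that have sampled leaves under both children. A forest with at most $s$ leaves has at most $s/w$ marked nodes.

The marked nodes of a tree are closed under lowest common ancestors, so they form a binary tree. The *$w$-skeleton* of a forest records these binary trees and, for each marked node, its rule and its *signal box*. The signal box is the set of $u$ that satisfy all rules on active variables along the path to the node.

**Lemma S.3.** *If $s(f),s(f')\le s$ and $f,f'$ have the same $w$-skeleton, then $N\|f-f'\|^2\le40\,wsL$.*

*Proof.* Define the *route* of a leaf as the list of its marked ancestors, together with the side taken at each.

At most $2w$ leaves of a tree share a route. If a further marked node lies below the route, these leaves form at most two runs of consecutive unsampled leaves. Otherwise they form one run that contains at most one sampled leaf.

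Fix $z$ and a pair of corresponding trees $\mathcal T,\mathcal T'$. Suppose some point $(u,z)$ lies in leaf $\ell$ of $\mathcal T$ and in leaf $\ell'$ of $\mathcal T'$. After any route, the next marked node is unique and has the same rule in both trees. So one of the two routes is an initial segment of the other.

Suppose the route of $\ell'$ is at least as long as that of $\ell$. Then $u$ lies in the signal box of every node on the route of $\ell'$. The point therefore reaches such a node in $\mathcal T$ exactly when $z$ satisfies the noise rules above that node in $\mathcal T$. Hence $\ell'$ and $z$ determine the route of $\ell$, which leaves at most $2w$ choices for $\ell$. By symmetry, and summing over trees, at most $4ws$ pairs $(\ell,\ell')$ occur for this $z$.

Overlay the corresponding trees of $f_z$ and $f'_z$, and delete splits with an empty side. This represents $\bar g=(f_z+f'_z)/2$ as a signal forest with at most $4ws$ leaves. By the parallelogram identity and (5),
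$$N\|f_z-f'_z\|^2=4e(f_z)+4e(f'_z)-8e(\bar g)\le4e(f_z)+4e(f'_z)+32\,wsL .$$
Average over $z$ and use $e(f),e(f')\le sL$. ∎

### S.3.2 Chaining

**Lemma S.4.** *Suppose $\eta\Lambda\le1$, and let $\delta=C(\eta\Lambda\log^3n)^{1/2}$. There is a random variable $G_0$ such that, w.h.p., $|G(f)-G_0|\le\delta\,s(f)$ for all forests $f$.*

*Proof.* It suffices to show that $|G(f)-G(f')|\le\delta\{s(f)+s(f')\}$ for all $f,f'$. We can then take $G_0=G(f^\circ)$ for a fixed $f^\circ$ with $s(f^\circ)\le2\inf s$, and enlarge $C$.

W.h.p., $\max_i|\varepsilon_i|\le2\sqrt{\log n}$, and in every coordinate each interval of the grid of mesh $1/n$ contains at most $C\Lambda$ observations. On this event $|G|\le C\eta n\sqrt{\log n}$, which settles the case $s(f)+s(f')\ge n$.

Round the cuts of $f$ to the grid, and round its values towards zero to multiples of $1/n$. At most $CK(f)\Lambda$ observations change leaf. So $E$ changes by at most $C\eta K(f)$, and $G$ changes by at most $C\eta\Lambda\sqrt{\log n}\,K(f)$. In particular $s(f)$ at most doubles. It therefore remains to bound the oscillation of $G$ on
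$$\mathcal A_s=\{\text{rounded }f:\ s(f)\le s\}$$
by $Cs(\eta\Lambda\log^3n)^{1/2}$, for each power of two $s\le4n$.

For $w=1,2,4,\dots,s$, choose one member of $\mathcal A_s$ for each $w$-skeleton that occurs in $\mathcal A_s$. Let $f^{(w)}$ be the member chosen for the skeleton of $f$, and put $f^{(1/2)}=f$. A marked node is described by one variable and $2q+1$ grid values. So $f^{(w)}$ takes at most $e^{Cs\Lambda/w}$ values, and this also holds for $w=1/2$. For $w=s$ nothing is marked, so $f^{(s)}$ does not depend on $f$. By Lemma S.3,
$$N\|f^{(w)}-f^{(2w)}\|^2\le CwsL .$$

The losses of $f$ and $f'$ at one observation differ by at most $|f-f'|(X)\,(|\varepsilon|+C)$. Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
$$|G(f)-G(f')|\le C\big\{(\eta N\|f-f'\|^2\,t)^{1/2}+\eta t\big\}.$$
Take $t=Cs\Lambda/w$ and apply a union bound over all pairs, all $w$ and all $s$. W.h.p.,
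$$|G(f^{(w)})-G(f^{(2w)})|\le Cs(\eta L\Lambda)^{1/2}$$
in every case. Summing over the $O(\log n)$ values of $w$ completes the proof. ∎

### S.3.3 Prior Dilution

A *reduction* $g\prec f$ is obtained by descending from the roots and replacing each noise split that is met by one of its two subtrees. Every slice is a reduction.

**Lemma S.5.** *For each $\kappa>1$ there are $\delta_0,C>0$ such that, for all $\delta\le\delta_0$, all $\mathcal S\supseteq\mathcal S_0$ and all measurable $v\ge0$,*
$$\int e^{\delta K(f)}\sum_{g\prec f}v(g)\,\Pi_{\mathcal S}(\mathrm df)\le C\int v(g)\Big(\frac q{|\mathcal S|}\Big)^{K(g)-T}\kappa^{K(g)}\,\Pi_{\mathcal S_0}(\mathrm dg).$$

*Proof.* Fix $g$ and integrate over all the ways in which it arises. A node of $g$ at depth $d$ corresponds in $f$ to a chain of $j\ge0$ noise splits, followed by the node itself. The splits in the chain have depths at least $d,d+1,\dots,d+j-1$.

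Each of these splits has two choices of retained side. For $\delta\le1$, its discarded subtree contributes a factor of at most $\mu=\int e^K\mathrm d\Pi$, because $\omega_d$ is decreasing. The total weight of the chains is therefore at most
$$r_d=\sum_{j\ge0}\ \prod_{i<j}2\mu\,\omega_{d+i}.$$
Since $\omega_d\to0$, each $r_d$ is finite and $r_d\to1$.

Noise splits do not change the active sides of a cell. So the retained cuts and values have the same densities as under $\Pi_{\mathcal S_0}$. Relative to $\Pi_{\mathcal S_0}$, an internal node of $g$ thus has weight at most $r_d\,q/|\mathcal S|$, and a leaf has weight at most $r_d\,e^\delta/(1-\omega_d)$.

Choose $\delta_0\le1$ with $e^{\delta_0}\le\kappa^{1/3}$, and choose $d_0$ such that $r_d/(1-\omega_d)\le\kappa^{1/3}$ for $d\ge d_0$. The forest $g$ has $K(g)-T$ internal nodes and fewer than $2K(g)$ nodes in all. At most $T2^{d_0}$ of them have depth less than $d_0$. Multiplying the weights proves the claim. ∎

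### S.3.4 Underfitting and Overfitting Models

Work on the event of Lemma S.4, where now $\delta\to0$. The posterior is proportional to $W\,\mathrm d\Pi$, where $W=e^{-H+\Phi+G_0}$ satisfies
$$|\log W(f)+e(f)|\le\delta\{K(f)+e(f)_+\}. \tag{6}$$

*The denominator.* Choose a signal forest $g^*$ with interior cuts and $E(g^*)+LK(g^*)\le\Phi+1$. Comparison with the zero forest shows that $K^*=K(g^*)\le n$. On $\mathcal B(g^*)$ we have $e\le-LK^*+C$. By (2) and (6), for large $n$,
$$Z_0:=\int W\,\mathrm d\Pi_{\mathcal S_0}\ge\exp\{K^*\log n-\delta K^*-C\}\ge1 .$$

*Concentration.* Let $\mathcal G=\{f:e(f)\le C_3\Lambda\}$. Off $\mathcal G$ we have $W\le e^{K-C_3\Lambda/2}$. Since $\pi(\mathcal S_0)\ge p^{-\xi q-1}$, (1) gives $\Pi_\eta(\mathcal G^c\mid\mathcal D_n)\to0$ for large $C_3$.

On $\mathcal G$ we have $\|f-f_0\|^2\le2(\Phi+C_3\Lambda)/N$. Approximation on regular grids gives $\Phi/N\to0$ for continuous $f_0$, and $\Phi/N\le C(\log n/N)^{2\alpha/(2\alpha+q)}$ for $\alpha$-Hölder $f_0$. This proves the stated rate.

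*Underfitting.* If $f$ does not use some $j\in\mathcal S_0$, then $\|f-f_0\|^2\ge\mathbb E\operatorname{Var}\{f_0(U)\mid U_{-j}\}>0$. For large $n$, models $\mathcal S\not\supseteq\mathcal S_0$ therefore give no mass to $\mathcal G$.

*Overfitting.* A forest with $K$ leaves takes at most $K^T$ values, while $f_0(U)$ has infinite support. So $K_n=\min_{\mathcal G}K(f)\to\infty$.

Put $v=\exp(-e+\delta e_+)\mathbb I_{\mathcal G}$, which is a non-increasing function of $e$. By (5), every $f$ has a slice with $e(f_z)\le e(f)$. With (6), this gives
$$W(f)\,\mathbb I_{\mathcal G}(f)\le e^{\delta K(f)}\sum_{g\prec f}v(g).$$

The supersets of $\mathcal S_0$ of size $q+r$ have total prior mass at most $\binom{q+r}q\pi(\mathcal S_0)$. Let $\kappa=(1+1/q)^{1/3}$. For $K\ge T+q+2$,
$$\sum_{r\ge1}\binom{q+r}q\Big(\frac q{q+r}\Big)^{K-T}\le C\kappa^{-3K}.$$

We have $v\le1$ when $e\ge0$, and $v\le e^{\delta K}W$ when $e<0$. Hence $v\le\kappa^K(1+W)$ for large $n$. Lemma S.5 now gives
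$$\Pi_\eta[\{\mathcal S\supsetneq\mathcal S_0\}\cap\mathcal G\mid\mathcal D_n]\le\frac C{Z_0}\int v\,\kappa^{-2K}\,\mathrm d\Pi_{\mathcal S_0}\le C\kappa^{-K_n}\,\frac{1+Z_0}{Z_0}\to0.\qquad∎$$

## S.4 Proof of Theorem 4.3

We add $T+1$ small oscillations to a step function. A small forest can fit any $T$ of them but not all. A noise variable is then used to decide which one to leave out.

Let $b$ be a step function on a regular grid of $[0,1]^q$ with $\|b\|_\infty<R$. Let $Q=[0,\tau]^q$ be a cell of the grid. Put
$$m=\lceil\log^{13}n\rceil,\qquad k=m\Big\lceil\frac{\log p}{m\log n}\Big\rceil\asymp\frac{\log p}{\log n},\qquad B=\frac{M\log p}\eta,$$
where $M$ is a large constant. Define $\rho>0$ by $N\rho^2\tau^q/2=B$. The assumptions give $\rho^2=O(n^{-1/4})$ and $B/k^2\to0$. Let
$$\psi_j(u)=(-1)^{\lfloor2ku_j/\tau\rfloor}\,\mathbb I_Q(u),\qquad f_0=f_{0,n}=b+\rho\sum_{j\le T+1}\psi_j .$$

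**Proposition S.6.** *For large $M$, $\Pi_\eta[V(f)\subseteq\mathcal S_0\mid\mathcal D_n]\to0$ in probability under $f_{0,n}$.*

The proposition follows from (7) and (8) below. The constants $c,C$ may depend on $b$ but not on $M$.

### S.4.1 The Gain from One Noise Variable

Let $g_1=f_0-\rho\psi_1$ and $g_2=f_0-\rho\psi_2$. Both are forests with $O(k)$ leaves, and they differ only in the first tree, since tree $t\ge2$ can carry $\rho\psi_{t+1}$. For $l=1,2$ we have $E(g_l)=B$ and $\operatorname{Var}G(g_l)\le C\eta B$. So $G(g_l)=o_P(\log p)$.

For a noise variable $j$, let $f_j$ equal $g_1$ when $x_j>1/2$ and $g_2$ otherwise. This forest also has $O(k)$ leaves. With $\sigma_{ij}$ as in Section S.2.1,
$$H(f_j)=\tfrac12\{H(g_1)+H(g_2)\}+\sum_i\sigma_{ij}a_i,\qquad a_i=\tfrac12\eta\rho\,\varepsilon_i\,(\psi_1-\psi_2)(U_i).$$
Here $\sum_ia_i^2=(1+o_P(1))M\log p$ and $\max_ia_i^2/\sum_ia_i^2=O_P(\log n/n)$.

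We use a standard lower bound for sums of independent uniform signs (Ledoux and Talagrand, 1991, Section 4.1). There is an absolute constant $C_*$ such that
$$\mathbb P\Big(\sum_i\sigma_ia_i>t\Big)\ge\exp\Big(-C_*t^2\Big/\sum_i a_i^2\Big)$$
whenever $t\ge C_*(\sum_i a_i^2)^{1/2}$ and $t\max_i|a_i|\le\sum_i a_i^2/C_*$.

Apply this given $(U_i,Y_i)_{i\le n}$, with $t^2=(\log p)\sum_i a_i^2/(2C_*)$. Both conditions hold w.h.p. By symmetry, each noise variable independently satisfies $\sum_i\sigma_{ij}a_i<-t$ with probability at least $p^{-1/2}$. So w.h.p. some noise variable does.

The first such $j$ depends on the noise covariates only through their signs. Hence w.h.p. no observation is within $n^{-3}$ of a cut of $f_j$. By (2), $\Pi[\mathcal B(f_j)]\ge p^{-C}$. Therefore, w.h.p.,
$$\int e^{-H}\,\mathrm d\Pi\ge\exp\{-B+(c\sqrt M-C)\log p\}. \tag{7}$$

### S.4.2 Signal Forests Have No Such Gain

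We show that
$$\int_{V(g)\subseteq\mathcal S_0}e^{-H(g)}\,\Pi(\mathrm dg)\le\exp\{-B+o_P(\log p)\}. \tag{8}$$

For $j\le T+1$, pair each $u\in Q$ with the point at distance $\tau/(2k)$ in direction $j$ that lies in the same period of $\psi_j$. Call this pair a *$j$-edge*. The edges join the points of $Q$ into *orbits*, each a discrete cube with $2^{T+1}$ points. The function $\psi_j$ changes sign along $j$-edges and is constant along all other edges.

**The case $\eta\le\log^{-5}n$.** We first claim that every signal forest satisfies
$$E(g)\ge B\{1-CK(g)/k^2\}\ge B-K(g). \tag{9}$$

Suppose that, for some $j$, no tree separates a $j$-edge of a given orbit. Then $\psi_j$ is orthogonal on that orbit to $g$, to $b$ and to the other $\psi$'s. So $(g-f_0)^2$ has average at least $\rho^2$ there.

Otherwise, since there are only $T$ trees, some tree separates edges of the orbit in two directions. Let $j$ be the direction of the first split of that tree that divides the orbit. A later node separates an edge in a direction $j'\ne j$, and its cell contains only one of the orbit's two values of $u_j$. The orbit therefore lies within $\tau/k$ of that node's cut in direction $j'$, and within $\tau/k$ of one of its faces in direction $j$. Such orbits fill at most a fraction $CK(g)/k^2$ of $Q$. This proves (9).

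By (9), $\Phi\ge B$. Hence $s(g_1)=O(k)$ and $s(g)\le K(g)+\{E(g)-B\}_+$.

Apply Lemma S.4 to the regression on the $q$ active covariates alone. There $\Lambda=\log(nq)$, so $\delta\to0$. It gives $G_0=G(g_1)+O(\delta k)=o_P(\log p)$ and
$$H(g)\ge E(g)-\delta\{E(g)-B\}_+-\delta K(g)+G_0\ge B-2K(g)+G_0 .$$
Now (8) follows from (1).

**The case $\eta>\log^{-5}n$.** Here $B\le M\log p\,\log^5n$. Since $\mathbb Ee^{-H}\le1$, (1) shows that forests with $K(g)>2B$ contribute $O_P(e^{-2B})$.

For forests with $K(g)\le2B$ and $\|g-f_0\|^2\ge C_4\rho^2\log n$, apply Lemma S.1 with $p$ replaced by $q$. We have $d^2(g)\ge c\|g-f_0\|^2$ and $n\rho^2\ge2B/\eta$. So for large $C_4$, w.h.p. $e^{-H}\le e^{-2B}$ on these forests. All remaining forests satisfy $\|g-b\|^2\le C\rho^2\log n$.

Divide $Q$ into $m^q$ equal subcubes. Each is a union of orbits, because $m$ divides $k$. Say that a split *traverses* a subcube if its cut passes through the interior of the subcube, and its cell covers the subcube in every other coordinate.

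Two splits of one tree in different directions cannot traverse the same subcube. Their cells would overlap, so one node would descend from the other. Its cell would then lie on one side of the ancestor's cut and could not cover the subcube in that coordinate.

Each subcube therefore has a direction $\iota\le T+1$ in which no tree traverses it. Choosing the smallest one defines a map $\iota=\iota_g$ on the subcubes. Put $\chi_\iota(u)=\rho\,\psi_{\iota(u)}(u)$ on $Q$, zero elsewhere, and let $f_\iota=f_0-\chi_\iota$.

Let $\Gamma$ be the set of $u\in Q$ such that $g$ is not constant on the $\iota(u)$-edge through $u$. Such an edge is separated by a split that does not traverse its subcube. So $u$ is within $\tau/k$ of that cut, and within $\tau/m$ of a face of its cell in another coordinate. Hence $\Gamma$ has volume at most $CK(g)/(km)$.

The function $\chi_\iota$ sums to zero on each $\iota$-edge and is orthogonal to $f_\iota-b$. By Cauchy–Schwarz,
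$$N\langle g-f_\iota,\chi_\iota\rangle=N\int_\Gamma(g-b)\chi_\iota\le CB\Big\{\frac{K(g)\log n}{km}\Big\}^{1/2}\le K(g)+\frac{CB^2\log n}{km}=K(g)+o(\log p).$$

Write $y=g-f_\iota$. One observation contributes $\eta y(\varepsilon+\chi_\iota)-\eta y^2/2$ to $H(f_\iota)-H(g)$. Integrating over $\varepsilon$ and using $\eta\le1$,
$$\mathbb E\,e^{H(f_\iota)-H(g)}\le\big(\mathbb E\,e^{\eta y\chi_\iota}\big)^n\le\exp\{N\langle y,\chi_\iota\rangle+C\eta B\|y\|^2\}\le e^{K(g)+o(\log p)}. \tag{10}$$
The last step uses $\eta B=M\log p$ and $\|y\|\to0$ uniformly.

Finally,
$$H(f_\iota)=\tfrac12\eta\rho^2\,\#\{i:U_i\in Q\}+\eta\sum_i\varepsilon_i\chi_\iota(U_i).$$
The first term does not depend on $\iota$ and equals $B+o_P(1)$. Given the design, the second is centred Gaussian with variance at most $CM\log p$. There are $(T+1)^{m^q}$ maps $\iota$, and $m^q=o(\log p)$. Hence $\min_\iota H(f_\iota)\ge B-o_P(\log p)$.

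Integrating (10) over the remaining forests, and using (1) and Markov's inequality, gives (8). This proves Proposition S.6. ∎

### S.4.3 Genericity

We finish with a category argument in the spirit of Freedman (1965). Let $P_n(\varphi)$ be the expectation of $\Pi_\eta[V(f)\subseteq\mathcal S_0\mid\mathcal D_n]$ when the true regression function is $\varphi$. By Pinsker's inequality,
$$|P_n(\varphi)-P_n(\varphi')|\le\sqrt n\,\|\varphi-\varphi'\|/2 .$$
So the set $\mathcal O_l=\{\varphi\in\mathcal C_q:P_n(\varphi)<1/l\text{ for some }n\ge l\}$ is open for every $l\ge1$.

To show that $\mathcal O_l$ is dense, fix $\varphi\in\mathcal C_q$ and $\epsilon>0$. Choose a step function $b$ as above with $\|b-\varphi\|_\infty<\epsilon$. By Proposition S.6 and $\rho\to0$, there is an $n\ge l$ with
$$P_n(f_{0,n})<1/l,\qquad\|f_{0,n}-\varphi\|_\infty<\epsilon,\qquad\|f_{0,n}\|_\infty\le R .$$

Approximate $f_{0,n}$ in $L^2$ by continuous functions, and clip these pointwise to $[\varphi-\epsilon,\varphi+\epsilon]\cap[-R,R]$. Clipping preserves continuity and does not increase the distance to $f_{0,n}$. A close enough approximation therefore belongs to $\mathcal O_l$ and lies within $\epsilon$ of $\varphi$.

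Hence $\bigcap_l\mathcal O_l$ is residual, and $\liminf_nP_n=0$ on it. ∎
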